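# Separating Unlabeled Unions of High-Dimensional Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network formed by the union of $K$ random geometric graphs on the same $n$ nodes. Each graph has its own $d$-dimensional latent space, and no edge reveals which graph produced it. Earlier guarantees for recovering the separate geometries treat $d$ as a constant. We give a three-stage polynomial-time algorithm that allows $d$ to grow up to the information-theoretic limit. For fixed $K$ and sparse spherical threshold graphs of density $p$, with $8\log(1/p)\le d\le n/8$, all $K$ geometries can be estimated consistently if and only if $d=o(np\log(1/p))$. The algorithm succeeds throughout this range and assigns almost every edge to a correct layer. The guarantee extends to a broad class of link functions, and for any fixed accuracy it applies to graphs of bounded average degree.

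## 1 Introduction

This paper concerns the recovery of several latent geometries from one graph. Each node $i\in[n]$ has $K$ unknown positions $x_i^1,\dots,x_i^K$ on the unit sphere $\mathbb S^{d-1}$. For a link function $f:[-1,1]\to[0,1]$, we observe

$$A_{ij}=\max_{1\le k\le K}A^k_{ij},\qquad A_{ij}^k\sim\mathrm{Bernoulli}\big(f(\langle x_i^k,x_j^k\rangle)\big).\tag{1}$$

The layers $A^k$ are hidden. The goal is to estimate each configuration $X_k=[x_1^k,\dots,x_n^k]^\top$, up to an orthogonal transformation and the order of the layers. The question arises in two settings.

- *Multiplex networks.* Social ties reflect distinct kinds of similarity, such as location, profession and family, but the kind is rarely recorded. Abraham, Chechik, Kempe and Slivkins [ACKS15] introduced the problem of recovering each latent metric from the unlabeled union. They solved it for small-world graphs of constant dimension.
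- *Disentangled graph representations.* Several embedding methods learn one vector per node and per latent aspect from unlabeled edges [MCK+19, EP19]. Model (1) is a basic setting in which to ask when this is possible.

High dimension creates two difficulties. First, common neighbors, on which [ACKS15] relies, disappear. In a threshold graph with $d\gg\log n$ and polylogarithmic degree, almost no edge lies in a triangle. Second, the layers have identical spectra. The leading eigenvectors therefore determine the concatenated positions only up to a rotation of $\mathbb R^{Kd}$, which mixes the layers.

### 1.1 Main contributions

Our algorithm has three stages:

1. Estimate the concatenated positions, subject to a spectral constraint on the neighborhoods.
2. Treat the edges as an unlabeled mixture in $\mathbb R^{Kd}\otimes\mathbb R^{Kd}$, and estimate the span of the $K$ projections onto the layers.
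3. Round this span to $K$ separate embeddings.

We prove the following.

- *Separation in growing dimension.* For general links, it suffices that the degree of a layer times its squared spectral gap exceeds a polynomial in $K$, the inverse accuracy and a curvature parameter, provided $n$ is somewhat larger than $d\log d$. To our knowledge, this is the first guarantee for unlabeled unions with growing $d$.
- *The optimal dimension.* For sparse threshold graphs and fixed $K$, the condition becomes $d=o(np\log(1/p))$. We prove a matching converse, with no logarithmic gap.
- *Edge labels.* For threshold graphs, all but an arbitrarily small fraction of the edges are assigned to a layer that contains them.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $u_+=\max\{u,0\}$. Vectorization is defined by $\langle\mathrm{vec}\,M,u\otimes v\rangle=u^\top Mv$, and $\mathrm{mat}$ is its inverse. The neighborhood of $i$ in $A$ is $N(i)$. The constants $c,C$, and those hidden by $\lesssim$, are universal.

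## 2 Algorithm

Let $D=Kd$ and $z_i=\sqrt d\,(x_i^1,\dots,x_i^K)\in\mathbb R^D$. Let $Z$ have rows $z_i^\top$, and let $\Pi_k$ project onto the $k$-th block of $d$ coordinates.

Let $t$ be the inner product of two independent uniform points of $\mathbb S^{d-1}$. Let $P_{\ell,d}$ be the Gegenbauer polynomials for this sphere, normalized by $P_{\ell,d}(1)=1$. Thus $P_{1,d}(t)=t$ and $P_{2,d}(t)=(dt^2-1)/(d-1)$. Define

$$p=\mathbb Ef(t),\quad \mu_\ell=\frac{\mathbb E[f(t)P_{\ell,d}(t)]}{p},\quad q=1-(1-p)^K,\quad \Lambda=n(q+2pd\mu_2).$$

The algorithm takes $A,K,d,q,\Lambda$ and a tolerance $\eta\in(0,1/2]$ as input.

### 2.1 Stage 1: joint embedding via a neighborhood-constrained program

**Procedure.** Put $\bar A=A-q(\mathbf 1\mathbf 1^\top-I)$. Let $L_i(Y)$ be the operator norm of the principal submatrix of $Y$ on $N(i)$, or zero if $N(i)$ is empty. Compute a solution $\widehat Y$ of

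$$\max_Y\ \langle\bar A,Y\rangle\quad\text{s.t.}\quad 0\preceq Y\preceq(1+\eta)nI,\quad Y_{ii}=D,\quad \frac1n\sum_i\big(L_i(Y)-\Lambda\big)_+\le\eta\Lambda.\tag{2}$$

Choose $\widetilde Z\in\mathbb R^{n\times D}$ so that $\widetilde Z\widetilde Z^\top$ is the truncation of $\widehat Y$ to its $D$ leading eigenvalues.

**Rationale.** The target is $Y^\star=ZZ^\top$. The error in $\widetilde Z$ depends on the same edges that Stage 2 uses. The last constraint prevents this error from aligning within neighborhoods, which lets us analyze Stage 2 without any independence between the stages.

### 2.2 Stage 2: layer identification via fourth moments on edges

**Procedure.** For a symmetric $\Xi\in\mathbb R^{D^2\times D^2}$, let

$$F_{\widetilde Z}(\Xi)=\sum_{i,j}A_{ij}\big\langle\Xi,\ \tilde z_i\tilde z_i^\top\otimes\tilde z_j\tilde z_j^\top\big\rangle .$$

Compute a maximizer $\widehat\Xi$ of $F_{\widetilde Z}$ subject to

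$$0\preceq\Xi\preceq dI,\qquad \langle\Xi,S\otimes I\rangle=\langle\Xi,I\otimes S\rangle=\operatorname{tr}S\quad\text{for all symmetric }S.\tag{3}$$

**Rationale.** For an edge of layer $k$, the form $z_i^\top\Pi_kz_j$ is unusually large. This favors the feasible point

$$\Xi^\star=\sum_k\mathrm{vec}(\Pi_k)\,\mathrm{vec}(\Pi_k)^\top .$$

The equalities in (3) force $\Xi$ to weight all directions of $\mathbb R^D$ equally. A few badly estimated directions therefore cannot dominate the objective.

### 2.3 Stage 3: rounding via a random contraction

Draw $w\sim\mathcal N(0,I_{D^2})$, and let $M$ be the symmetric part of $\mathrm{mat}(\widehat\Xi w)/\sqrt d$. Sort its eigenvectors by eigenvalue and split them into consecutive groups $U_1,\dots,U_K\in\mathbb R^{D\times d}$. Output

$$\widehat X_k=\widetilde ZU_k/\sqrt d,$$

and assign each edge $ij$ to a layer maximizing $\langle\hat x_i^k,\hat x_j^k\rangle$.

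Both optimization problems are semidefinite programs of size polynomial in $n$ and $D$. We describe exact maximizers for brevity. The proofs need only feasibility and optimality up to additive errors of the sizes they already carry.

## 3 Main results

### 3.1 Models and assumptions

The positions are independent and uniform on $\mathbb S^{d-1}$, with $d\ge3$ and $K\ge2$. Given the positions, the variables $A^k_{ij}$ with $i<j$ are independent. The matrix $A$ is symmetric with zero diagonal. We measure error by

$$\mathsf{loss}=\min_{\pi}\ \max_k\ \min_{O\in\mathsf O(d)}\ \frac1n\big\|\widehat X_kO-X_{\pi(k)}\big\|_F^2,$$

where $\pi$ ranges over permutations of $[K]$. The link enters through a spectral gap and a curvature parameter,

$$\gamma=\mu_1-\sup_{\ell\ge2}|\mu_\ell|,\qquad \chi=1+\frac1{d\mu_2}.$$

**Assumption 1.** We have $\gamma>0$, $\mu_2>0$ and $K\chi p\le1/8$.

The main example is the *threshold link* $f(t)=\mathbf 1\{t\ge\tau\}$. By Lemma 3 below, it satisfies Assumption 1 with $\chi\le5$ whenever $Kp\le1/40$.

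### 3.2 Theoretical guarantees

**Theorem 1 (General links).** There are universal constants $C_0,C_1$ with the following property. Let Assumption 1 hold, let $\varepsilon\in(0,1)$, and put $B=K\chi/\varepsilon$. Suppose that

$$np\gamma^2\ge B^{C_1}\qquad\text{and}\qquad n\ge B^{C_1}d\log d.\tag{4}$$

Then the algorithm with $\eta=B^{-C_0}$ achieves $\mathsf{loss}\le\varepsilon$ with probability at least $1-\varepsilon$.

**Theorem 2 (Threshold graphs).** There is a universal constant $C_2$ with the following property. Consider the threshold link with $p\le\min\{1/(40K),\,1/\log^2n\}$. Let $\varepsilon\in(0,1)$, and suppose that

$$8\log(1/p)\le d\le(\varepsilon/K)^{C_2}\,np\log(1/p).$$

With probability at least $1-\varepsilon$, the same algorithm achieves $\mathsf{loss}\le\varepsilon$ and assigns at most $\varepsilon n^2p$ edges to a layer that does not contain them.

**Theorem 3 (Converse).** Consider any link, with $d\le n/8$, $K\le n$ and $Kp\le1/2$. If some estimator achieves $\mathsf{loss}\le\varepsilon$ with probability at least $1/2$, then

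$$d\log(c/\varepsilon)\le20\,np\log(1/p).$$

These results have three consequences.

- **The threshold.** Fix $K$ and consider threshold graphs with $p\le1/\log^2n$ and $8\log(1/p)\le d\le n/8$. The loss can tend to zero in probability if and only if $d=o(np\log(1/p))$, and polynomial time then suffices. Recovery already fails at this scale for a single observed layer [MZ24]. Hiding the labels therefore does not change the order of the threshold.
- **Bounded degree.** For fixed $K$ and $\varepsilon$, Theorem 2 applies with $d=\lceil8\log n\rceil$ and $np$ a large constant. Rescaling $f$ leaves $\gamma$ and $\chi$ unchanged. Theorem 1 therefore also covers fixed $d$ and the link $(\Delta/n)\mathbf 1\{t\ge\tau_0\}$, for a fixed cap of measure at most $1/16$ and a large constant $\Delta$.
- **Many layers.** In Theorem 2, $K$ may grow as a small fixed power of $np\log(1/p)/d$.

## 4 Prior work

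**Multiplex networks.** The closest work is [ACKS15], which reconstructs each metric with low distortion from an unlabeled union of small-world graphs of polylogarithmic degree. It treats the dimension as a constant. It also allows deterministic positions under a disjointness condition, so neither its model nor ours contains the other. Kaiser et al. [KPKR23] reconstruct layers empirically from partial layer information. MacDonald, Levina and Zhu [MLZ22] estimate latent positions when the layers are observed separately.

**A single geometric graph.** Bubeck et al. [BDER16] study the detection of high-dimensional geometry. Spectral recovery is analyzed in [ADC19] for fixed dimension and in [LS23, FZ26] for growing dimension. Mao and Zhang [MZ24] show that latent inner products cannot be recovered when $d\gtrsim nh(p)$, where $h$ is the binary entropy. Theorem 3 is a counting version of their entropy argument.

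**Mixtures of low-rank models.** Chen, Ma, Poor and Chen [CMPC21] estimate the joint subspace of several low-rank matrices and then solve a smaller mixture problem within it. Stages 1 and 2 use this type of reduction. Their analysis of the smaller problem uses a fresh sample of Gaussian measurements, which a single graph does not provide.

**Convex relaxations and random matrices.** We use Grothendieck's inequality for sparse noise as in [GV16], and the curvature argument of [VCLR13]. Constraints like the equalities in (3) appear in the noncommutative Grothendieck relaxation [NRV14]. Semidefinite relaxations of sampled geometric graphs were studied in [BHHS11]. Our Lemma 2 adapts the barrier method [BSS12, SV13] to kernel matrices.

## 5 Analysis

Let Assumption 1 hold throughout this section. Write $a(z_i,z_j)=\mathbb E[A_{ij}\mid z_i,z_j]$, and set

$$\alpha=(1-p)^{K-1}p\mu_1,\quad \beta=(1-p)^{K-1}p\mu_2,\quad \omega=(1-p)^{K-2}p^2\mu_1^2,\quad g=p\gamma/4 .$$

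The statements below are proved in Appendix A.

**Lemma 1 (Population structure).** Let $z,z'$ be independent copies of $z_1$.

(a) We have $K\omega\le\beta/4$, $\ \beta\gtrsim p\gamma^2/\chi$ and $\Lambda\lesssim K\chi n\beta d$.

(b) We have $\mathbb E_{z'}[a(z,z')z']=\alpha z$. The kernel $\kappa(z,z')=a(z,z')-q-g\langle z,z'\rangle$ has operator norm at most $\alpha-g$, and $\mathbb E\kappa^2\le q$.

(c) Put $T(z)=(\beta+\omega)\sum_k\Pi_kzz^\top\Pi_k-\omega zz^\top$. Then $0\preceq T(z)\preceq2\beta dI$, and

$$\Sigma(z):=\mathbb E_{z'}[a(z,z')z'z'^\top]=(q-\beta)I+T(z)\preceq(\Lambda/n)I.$$

(d) The matrix $\Gamma=\mathbb E[zz^\top\otimes T(z)]$ has norm at most $2\beta d$ and leaves $\mathrm{span}\{\mathrm{vec}\,\Pi_k\}$ invariant. Its eigenvalues on this span exceed all its other eigenvalues by at least $\beta d/4$.

**Proposition 1 (Concentration).** Let $S_i=\sum_jA_{ij}z_jz_j^\top$. Suppose that

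$$\theta:=(np\gamma^2)^{-1/2}+(d\log d/n)^{1/2}\le1.$$

With probability at least $1-CK^2\chi\theta/\eta$, the following hold:

- **(E1)** $\|Z^\top Z/n-I\|\le\eta$.
- **(E2)** $\big\|\frac1n\sum_iz_iz_i^\top\otimes T(z_i)-\Gamma\big\|\le\eta\beta d$.
- **(E3)** $\frac1n\sum_i\|S_i-(n-1)\Sigma(z_i)\|\le\eta n\beta d$.
- **(E4)** $\langle\bar A,Y-Y^\star\rangle\le g\big(\langle Y^\star,Y\rangle-(1-\eta)n^2D\big)$ for every $Y\succeq0$ whose diagonal entries equal $D$.

We call this event $\mathcal E$. On $\mathcal E$, the analysis of the first two stages is deterministic.

**Stage 1.** The first program recovers the concatenated positions.

**Proposition 2.** On $\mathcal E$, the matrix $Y^\star$ is feasible for (2), and $\|\widetilde ZO-Z\|_F^2\le40\eta nD$ for some $O\in\mathsf O(D)$.

The set (3) and the law of $w$ are invariant under the change of basis $O\otimes O$. We may therefore take $O=I$ from now on.

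**Stage 2.** The second program recovers the span of the block projections.

**Proposition 3.** On $\mathcal E$, we have $\|\widehat\Xi-\Xi^\star\|_F^2\lesssim\sqrt\eta\,K^2\chi d^2$.

**Stage 3.** Rounding recovers the positions and their inner products along edges.

**Proposition 4.** Let $\varepsilon_1=C\sqrt\eta\,K^6\chi/\varepsilon^3$. On $\mathcal E$, with probability at least $1-\varepsilon/2$ over $w$, we have $\mathsf{loss}\le\varepsilon_1$ and, after reordering the layers,

$$\sum_{i,j}A_{ij}\big(\langle\hat x_i^k,\hat x_j^k\rangle-\langle x_i^k,x_j^k\rangle\big)^2\lesssim\varepsilon_1n\Lambda/d\qquad\text{for all }k.\tag{5}$$

**Combining the stages: proof of Theorems 1 and 2.** Since $B\ge2$, a large $C_0$ ensures $\varepsilon_1\le c_0\varepsilon^5/K^6$ for any prescribed constant $c_0\in(0,1)$. Given $C_0$, a large $C_1$ ensures $\mathbb P(\mathcal E)\ge1-\varepsilon/4$. Proposition 4 then proves Theorem 1, with failure probability at most $3\varepsilon/4$.

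In the setting of Theorem 2, Lemma 3 gives $\chi\le5$ and $\gamma^2\gtrsim\log(1/p)/d$. Also, $p\log(1/p)\le\sqrt p\le1/\log n$. Both parts of (4) therefore hold when $C_2$ is large.

It remains to count mislabeled edges. Put $\upsilon=c_1\varepsilon^2/K^2$ for a small constant $c_1$. An edge $ij$ can be mislabeled only if one of the following occurs.

1. Some true inner product $\langle x_i^k,x_j^k\rangle$ lies in $[(1-\upsilon)\tau,\tau)$. The edge must then come from another, independent layer. By Lemma 3(b), the expected number of such edges is $O(K^2\upsilon n^2p)$. For small $c_1$, there are at most $\varepsilon n^2p/2$ of them with probability at least $1-\varepsilon/4$.
2. Some estimated inner product is wrong by more than $\upsilon\tau/2$. Lemmas 1(a) and 3(a) give $\Lambda/d\lesssim Knp\tau^2$. By (5), the number of such edges is $O(K^2\varepsilon_1n^2p/\upsilon^2)$, which is at most $\varepsilon n^2p/2$ for small $c_0$.

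Indeed, if neither occurs, the chosen layer has true inner product at least $(1-\upsilon)\tau$, and hence at least $\tau$. ∎

## 6 Discussion

For a fixed number of sparse, high-dimensional threshold graphs, the geometries can be separated efficiently whenever they can be estimated consistently at all. Several questions remain.

Our exponents in $K$ and $1/\varepsilon$ are large, so we have not determined the optimal error rate or the largest tolerable $K$. We assume independent layers with a common dimension and link. Theorem 1 is also weak for very short-range links in fixed dimension, where $\gamma$ is small and local methods such as that of [ACKS15] are better suited. Finally, our converse concerns positions. We do not know whether edge labels can be recovered beyond it.

## A Proofs for Section 5

We use standard facts on spherical harmonics from [AH12] and standard concentration inequalities from [Ver18].

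### A.1 Proof of Lemma 1

**(a)** Jensen's inequality gives

$$\gamma^2\le\mu_1^2\le\frac{\mathbb E[f(t)t^2]}p=\frac{1+(d-1)\mu_2}{d}\le\chi\mu_2 .$$

Hence $K\omega/\beta\le K\chi p/(1-p)\le1/4$. The other two claims follow from $(1-p)^{K-1}\ge7/8$ and $q\le Kp\le K\chi pd\mu_2$.

**(b)** By the Funk–Hecke formula, the kernel $1-f(\langle x,x'\rangle)$ has eigenvalue $1-p$ on constants and $-p\mu_\ell$ on harmonics of degree $\ell\ge1$. The kernel $1-a$ is its $K$-fold tensor product.

Thus $a$ has eigenvalue $q$ on constants and $\alpha$ on the coordinates of $z$, which are orthonormal. A harmonic of degree at least two in one block has eigenvalue of modulus at most $\alpha-\frac78p\gamma$. A product of nonconstant harmonics in $m\ge2$ blocks has eigenvalue of modulus at most

$$\alpha\big(p\mu_1/(1-p)\big)^{m-1}\le\alpha/2\le\alpha-g.$$

Passing from $a$ to $\kappa$ replaces $q$ by $0$ and $\alpha$ by $\alpha-g$. This proves the norm bound and gives $\mathbb E\kappa^2\le\mathbb Ea^2\le q$.

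**(c)** Write $z^k=\Pi_kz$. The entries of $z^kz^{k\top}-\Pi_k$ are degree-two harmonics in one block, with eigenvalue $\beta$. For $k\ne l$, the entries of $z^kz^{l\top}$ have eigenvalue $-\omega$. Summing over blocks gives the formula for $\Sigma(z)$. The inequalities follow from (a) and

$$zz^\top\preceq K\sum_kz^kz^{k\top}\preceq KdI.$$

**(d)** The quadratic form of $\Gamma$ at $\mathrm{vec}\,M$ is

$$(\beta+\omega)\sum_k\mathbb E(z^\top Mz^k)^2-\omega\,\mathbb E(z^\top Mz)^2 .$$

Write $M=\sum_kc_k\Pi_k+M'$, where the diagonal blocks of $M'$ are traceless. Then $z^\top Mz^k=c_kd+z^\top M'z^k$, and the last term has mean zero. The form thus has no cross terms between the two parts, which proves invariance.

On the span of the $\Pi_k$, the eigenvalues lie between $(\beta+\omega-K\omega)d$ and $(\beta+\omega)d$. On its complement, independence of the blocks and the fourth moments of the sphere give

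$$\sum_k\mathbb E(z^\top M'z^k)^2\le\sum_{l\ne k}\|M'_{lk}\|_F^2+\frac{2d}{d+2}\sum_k\|M'_{kk}\|_F^2\le\frac d2\|M'\|_F^2 .$$

The gap is therefore at least $(\beta+\omega)d/2-K\omega d\ge\beta d/4$. Since $\Gamma\succeq0$, the norm bound follows too. ∎

### A.2 Proof of Proposition 1

For each of (E1)–(E4), we show that the relevant normalized deviation has expectation $O(K^2\chi\theta)$. Markov's inequality then finishes the proof.

**Step 1: (E1) and (E2).** Let $G_i$ be i.i.d. positive semidefinite $m\times m$ matrices with $\|G_i\|\le R$ and $m\ge2$. The matrix Bernstein inequality gives

$$\mathbb E\Big\|\frac1n\sum_iG_i-\mathbb EG_1\Big\|\lesssim\sqrt{\frac{R\|\mathbb EG_1\|\log m}n}+\frac{R\log m}n .$$

Apply this to $z_iz_i^\top$ with $R=D$, and to $z_iz_i^\top\otimes T(z_i)/(\beta d)$ with $R=2D$. Both means have norm at most $2$. Since $D\log D\le K^2d\log d$, both bounds are $O(K^2\theta)$.

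**Step 2: (E3).** Condition on $z_i$. The pairs $(A_{ij},z_j)$ with $j\ne i$ are then i.i.d. By symmetrization, it suffices to bound $\mathbb E\|\sum_j\epsilon_jA_{ij}z_jz_j^\top\|$ for independent signs $\epsilon_j$.

Write $z_j=u_j+v_j$, where $u_j$ is the projection onto the $K$-dimensional space $\mathrm{span}\{\Pi_kz_i\}_k$. Then

$$\|z_jz_j^\top-v_jv_j^\top\|_F\le2\sqrt D\,\|u_j\|,\qquad \mathbb E[A_{ij}\|u_j\|^2]\le K\|\Sigma(z_i)\|\le K\Lambda/n.$$

A second-moment bound in Frobenius norm shows that replacing $z_j$ by $v_j$ costs at most $2\sqrt{KD\Lambda}$.

The variable $A_{ij}$ depends on $z_j$ only through $u_j$. Condition on all the pairs $(u_j,A_{ij})$. The $v_j$ are then independent, with independent blocks. Each block is uniform on a centered sphere of radius at most $\sqrt d$ in a space of dimension $d-1$. Hence $v_j$ has subgaussian norm $O(1)$. Bernstein's inequality and a $1/4$-net of $\mathbb S^{D-1}$ give

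$$\mathbb E\Big\|\sum_j\epsilon_jA_{ij}v_jv_j^\top\Big\|\lesssim\sqrt{D|N(i)|}+D.$$

Since $\mathbb E|N(i)|\le nq\le\Lambda$, Lemma 1(a) yields

$$\frac{\mathbb E\|S_i-(n-1)\Sigma(z_i)\|}{n\beta d}\lesssim\sqrt{\frac{K^3\chi}{n\beta}}+\frac K{n\beta}\lesssim K^2\chi\theta .$$

**Step 3: (E4).** Decompose

$$\bar A=W+W'+g(Y^\star-DI).$$

Here $W_{ij}=\kappa(z_i,z_j)$ and $W'_{ij}=A_{ij}-a(z_i,z_j)$ for $i\ne j$, and both matrices have zero diagonal. Let $Y\succeq0$ have diagonal entries $D$. Note that $nq\ge1$, because $\theta\le1$ and $\gamma\le1$.

Apply Lemma 2 with $\lambda=\alpha-g$ and $s=n\lambda+\sqrt{nq}$. It gives

$$\langle W,Y\rangle\le(\alpha-g)n^2D+DR_1,\qquad R_1=n\sqrt{nq}+\sum_ib_i,\qquad\mathbb ER_1\lesssim n\sqrt{nq}.$$

Grothendieck's inequality gives $\langle W',Y\rangle\le DR_2$, where $R_2=2\max_{u,v\in\{\pm1\}^n}u^\top W'v$. Given $Z$, the entries of $W'$ above the diagonal are independent. Bernstein's inequality and a union bound over the $4^n$ sign pairs give $\mathbb ER_2\lesssim n\sqrt{nq}+n$.

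Finally, $(A_{ij}-q)\langle z_i,z_j\rangle$ has variance at most $qD^2$. By Lemma 1(b), its conditional mean given either endpoint is the constant $\alpha D$. These variables are therefore uncorrelated across distinct unordered pairs. It follows that

$$\langle\bar A,Y^\star\rangle\ge\alpha n^2D-DR_3$$

for some $R_3\ge0$ with $\mathbb ER_3\le n\alpha+n\sqrt{2q}$.

Combining the three bounds,

$$\langle\bar A,Y-Y^\star\rangle\le g\big(\langle Y^\star,Y\rangle-n^2D\big)+D(R_1+R_2+R_3).$$

None of the $R_j$ depends on $Y$, and $\mathbb E[R_1+R_2+R_3]/(gn^2)\lesssim\sqrt K\,\theta$. ∎

### A.3 Proof of Proposition 2

We have $L_i(Y^\star)=\|S_i\|$. Lemma 1(c), (E3) and $n\beta d\le\Lambda$ show that $Y^\star$ satisfies the last constraint of (2). The other constraints follow from (E1) and $\|z_i\|^2=D$.

Optimality and (E4) give $\langle Y^\star,\widehat Y\rangle\ge(1-\eta)n^2D$. Every feasible $Y$ has $\|Y\|_F^2\le\|Y\|\operatorname{tr}Y\le(1+\eta)n^2D$. Thus $\|\widehat Y-Y^\star\|_F^2\le4\eta n^2D$. Since $Y^\star$ has rank $D$, truncation at most doubles the distance, so

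$$\|\widetilde Z\widetilde Z^\top-ZZ^\top\|_F^2\le16\eta n^2D.$$

The claim follows from (E1) and the inequality [TBS+16, Lemma 5.4]

$$\min_{O\in\mathsf O(D)}\|\widetilde ZO-Z\|_F^2\le\frac{\|\widetilde Z\widetilde Z^\top-ZZ^\top\|_F^2}{2(\sqrt2-1)\,\sigma_D(Z)^2},$$

where $\sigma_D(Z)$ is the smallest singular value of $Z$. ∎

### A.4 Proof of Proposition 3

We record two consequences of the constraints. If $Y$ is feasible for (2) and $0\le h_i\le\bar h$, then

$$\sum_ih_iL_i(Y)\le\Lambda\Big(\sum_ih_i+\eta n\bar h\Big).\tag{6}$$

If $\Xi$ satisfies (3), then $\operatorname{tr}\Xi=D$. Moreover, since $-\|S\|I\preceq S\preceq\|S\|I$ for symmetric $S$,

$$|\langle\Xi,uu^\top\otimes S\rangle|\le\|u\|^2\|S\|,\qquad|\langle\Xi,S\otimes uu^\top\rangle|\le\|u\|^2\|S\|.\tag{7}$$

**Step 1: replacing $\widetilde Z$ by $Z$.** Let $e_i=\tilde z_i-z_i$. Because $\widetilde Z\widetilde Z^\top\preceq\widehat Y$, we have

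$$\|\tilde z_i\|^2\le D,\qquad\|e_i\|^2\le4D,\qquad\Big\|\sum_jA_{ij}\tilde z_j\tilde z_j^\top\Big\|\le L_i(\widehat Y).$$

For feasible $\Xi$, the quantity $F_Z(\Xi)^{1/2}$ is the Euclidean norm of the array $\big(\Xi^{1/2}(z_i\otimes z_j)\big)_{A_{ij}=1}$. Also,

$$\tilde z_i\otimes\tilde z_j-z_i\otimes z_j=e_i\otimes\tilde z_j+z_i\otimes e_j.$$

The triangle inequality, (7), (6) and Proposition 2 give

$$\big|F_{\widetilde Z}(\Xi)^{1/2}-F_Z(\Xi)^{1/2}\big|\le\Big(\sum_i\|e_i\|^2L_i(\widehat Y)\Big)^{1/2}+\Big(\sum_j\|e_j\|^2L_j(Y^\star)\Big)^{1/2}\lesssim\sqrt{\eta nD\Lambda}.$$

By (7) and (6), both $F_Z(\Xi)$ and $F_{\widetilde Z}(\Xi)$ are at most $2nD\Lambda$. Hence

$$|F_{\widetilde Z}(\Xi)-F_Z(\Xi)|\lesssim\sqrt\eta\,nD\Lambda\lesssim\sqrt\eta\,K\chi\,n^2\beta dD .$$

**Step 2: passing to the population.** We have $F_Z(\Xi)=\sum_i\langle\Xi,z_iz_i^\top\otimes S_i\rangle$ and $\langle\Xi,z_iz_i^\top\otimes I\rangle=D$. By (7), (E3), Lemma 1(c) and (E2),

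$$\Big|F_Z(\Xi)-n(n-1)\big[(q-\beta)D+\langle\Gamma,\Xi\rangle\big]\Big|\le2\eta n^2\beta dD .$$

Both steps hold uniformly over feasible $\Xi$. Optimality of $\widehat\Xi$ therefore implies

$$\langle\Gamma,\Xi^\star-\widehat\Xi\rangle\lesssim\sqrt\eta\,K\chi\,\beta dD.\tag{8}$$

**Step 3: curvature.** Let $\mathcal P=\Xi^\star/d$, the projection onto $\mathrm{span}\{\mathrm{vec}\,\Pi_k\}$, and put

$$\delta=D-\langle\mathcal P,\widehat\Xi\rangle=\langle\mathcal P,dI-\widehat\Xi\rangle=\langle I-\mathcal P,\widehat\Xi\rangle .$$

Both $\widehat\Xi$ and $dI-\widehat\Xi$ are positive semidefinite. By Lemma 1(d),

$$\langle\Gamma,\Xi^\star-\widehat\Xi\rangle=\langle\Gamma\mathcal P,dI-\widehat\Xi\rangle-\langle\Gamma(I-\mathcal P),\widehat\Xi\rangle\ge\beta d\,\delta/4 .$$

So (8) gives $\delta\lesssim\sqrt\eta K\chi D$. Every feasible $\Xi$ has $\|\Xi\|_F^2\le dD$, and therefore $\|\widehat\Xi-\Xi^\star\|_F^2\le2d\delta$. ∎

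### A.5 Proof of Proposition 4

Let $M^\star=\mathrm{mat}(\Xi^\star w)/\sqrt d=\sum_k\xi_k\Pi_k$, where the $\xi_k$ are i.i.d. standard Gaussians. We have $\mathbb E_w\|M-M^\star\|_F^2\le\|\widehat\Xi-\Xi^\star\|_F^2/d$ and $\mathbb P(|\xi_k-\xi_l|\le u)\le u$ for $k\neq l$. Thus, with probability at least $1-\varepsilon/2$,

$$\|M-M^\star\|_F^2\lesssim\sqrt\eta\,K^2\chi d/\varepsilon\qquad\text{and}\qquad\min_{k\ne l}|\xi_k-\xi_l|\ge u:=\frac{\varepsilon}{2K^2}.$$

Reorder the layers to match the order of the $\xi_k$. Let $V_k\in\mathbb R^{D\times d}$ be the coordinate basis of block $k$.

We apply [YWS15, Theorem 2]. It states that if a consecutive group of eigenvalues of $M^\star$ is separated from the rest by $u$, then the corresponding eigenvector matrices of $M$ and $M^\star$ satisfy

$$\|U_kO_k-V_k\|_F\le2^{3/2}\|M-M^\star\|_F/u$$

for some orthogonal $O_k$. Since $X_k=ZV_k/\sqrt d$,

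$$\frac1n\|\widehat X_kO_k-X_k\|_F^2\le\frac2{nd}\Big(\|\widetilde Z-Z\|_F^2+\|Z\|^2\|U_kO_k-V_k\|_F^2\Big)\lesssim\frac{\sqrt\eta\,K^6\chi}{\varepsilon^3}.$$

To prove (5), absorb $O_k$ into $\widehat X_k$ and let $e_i=\hat x_i^k-x_i^k$. Then $\widehat X_k\widehat X_k^\top\preceq\widehat Y/d$, $\ X_kX_k^\top\preceq Y^\star/d$ and $\|e_i\|^2\le4K$. The error on edge $ij$ is $\langle e_i,\hat x_j^k\rangle+\langle x_i^k,e_j\rangle$. The left side of (5) is therefore at most

$$\frac2d\sum_i\|e_i\|^2\big(L_i(\widehat Y)+L_i(Y^\star)\big),$$

and (6) completes the proof. ∎

## B Proof of Theorem 3

We may assume that $\varepsilon$ is below a small constant, since otherwise the claim is trivial. By conditioning, we may also assume that the estimator is deterministic.

Fix a matrix $\widehat X$, and suppose $\|\widehat X-X_kO\|_F^2\le\varepsilon n$ for some $O\in\mathsf O(d)$. The group $\mathsf O(d)$ has a $\sqrt\varepsilon$-net in operator norm of size at most $(3/\sqrt\varepsilon)^{d^2}$. For some $O'$ in this net, at least half the rows of $X_kO'$ lie within $\sqrt{8\varepsilon}$ of the corresponding rows of $\widehat X$.

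A ball of radius $u$ has spherical measure at most $(Cu)^{d-1}$. Since $3\le d\le n/8$, the event above has probability at most

$$(3/\sqrt\varepsilon)^{d^2}\,2^n\,(C\sqrt\varepsilon)^{(d-1)n/2}\le(C'\varepsilon)^{nd/10}.$$

By independence of the layers, any fixed output has $\mathsf{loss}\le\varepsilon$ with probability at most $K^K(C'\varepsilon)^{Knd/10}$.

With probability at least $3/4$, the graph has at most $m=2Kpn^2$ edges. There are at most $(en^2/m)^m\le p^{-m}$ such graphs. A union bound over their outputs gives

$$\tfrac12\le\tfrac14+p^{-2Kpn^2}K^K(C'\varepsilon)^{Knd/10}.$$

Take logarithms, divide by $Kn/10$, and use $K\le n$ to absorb the lower-order terms into $c$. ∎

## C Technical lemmas

The first lemma bounds a kernel matrix by a diagonal matrix. It loses no logarithmic factor and holds at every sparsity level.

**Lemma 2.** Let $z_1,\dots,z_n$ be i.i.d. Let $\kappa$ be a bounded symmetric kernel with $\mathbb E\kappa(z_1,z_2)^2\le q$, whose integral operator has norm at most $\lambda$. Put $W_{ij}=\kappa(z_i,z_j)\mathbf 1\{i\ne j\}$. For every $s>n\lambda$, there are random variables $b_i\ge0$ such that

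$$W\preceq sI+\mathrm{diag}(b_1,\dots,b_n),\qquad\mathbb Eb_i\le\frac{e\,nq}{s-n\lambda}.$$

**Lemma 3.** For the threshold link with $d\ge3$ and $0<p\le1/16$, the following hold.

(a) We have $\gamma\ge\frac34\tau(1-\tau)>0$, $\ \tau^2\le\mu_2\le3\tau^2$ and $\chi\le5$.

(b) For $0<\upsilon\le1/2$, we have $\mathbb P\big((1-\upsilon)\tau\le t<\tau\big)\lesssim\upsilon$.

(c) If $d\ge8\log(1/p)$, then $\gamma^2\gtrsim\log(1/p)/d$.

### C.1 Proof of Lemma 2

We identify kernels with their operators on $L^2$ of the law of $z_1$.

**Step 1: construction.** Put $r_i=(n-i)/s$. We build bounded, finite-rank, positive semidefinite kernels $H_i$, depending only on $z_1,\dots,z_i$, such that $I-r_i(\kappa+H_i)\succ0$. Start with $H_0=0$, which is valid because $r_0\lambda<1$.

At step $i$, write $\Phi=\kappa+H_{i-1}$ and $r=r_i$. Since $0\le r<r_{i-1}$, the operator $R=(I-r\Phi)^{-1}$ exists and is positive. Define

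$$h=\Phi(z_i,\cdot),\qquad\sigma=s+r\langle h,Rh\rangle,$$

$$b_i=H_{i-1}(z_i,z_i)+r\langle h,Rh\rangle,\qquad H_i=H_{i-1}+\frac{h\otimes h}\sigma .$$

The invariant is preserved because $r\langle h,Rh\rangle<\sigma$.

**Step 2: the matrix inequality.** Run symmetric Gaussian elimination on $Q=sI+\mathrm{diag}(b)-W$. We claim that after $i$ eliminations the remaining entries are $Q_{jl}-H_i(z_j,z_l)$.

Suppose this holds for $i-1$. The next pivot is $s+b_i-H_{i-1}(z_i,z_i)=\sigma$, and the other entries in its row are $-h(z_j)$. Eliminating it subtracts $h(z_j)h(z_l)/\sigma$, which proves the claim. All pivots are positive, so $Q\succ0$.

**Step 3: the expectation.** For $\Phi=\kappa+H$, define the nonnegative potential

$$\Psi(\Phi,r)=\operatorname{tr}\big[\Phi(I-r\Phi)^{-1}-\kappa\big]=\operatorname{tr}H+r\operatorname{tr}\big[\Phi^2(I-r\Phi)^{-1}\big].$$

It is finite because $H$ has finite rank and $\Phi$ is Hilbert–Schmidt. Let $\Psi_i=\Psi(\kappa+H_i,r_i)$. Then $\Psi_0\le nq/(s-n\lambda)$.

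By the Sherman–Morrison formula, step $i$ increases $\Phi(I-r\Phi)^{-1}$ by $(Rh\otimes Rh)/s$. Hence

$$\Psi_i=\Psi(\Phi,r)+\|Rh\|^2/s.$$

Let $\mathbb E_i$ denote expectation over $z_i$, so that $\mathbb E_i[h\otimes h]=\Phi^2$. Summing over the eigenvalues $\varphi$ of $\Phi$,

$$\frac{\mathbb E_i\|Rh\|^2}s=\frac1s\sum_\varphi\frac{\varphi^2}{(1-r\varphi)^2},\qquad\Psi_{i-1}-\Psi(\Phi,r)=\frac1s\sum_\varphi\frac{\varphi^2}{(1-r\varphi)(1-r_{i-1}\varphi)} .$$

Every $\varphi$ is at least $-\lambda$, so

$$\frac{1-r_{i-1}\varphi}{1-r\varphi}\le1+\frac\lambda s\le1+\frac1n.$$

The first sum is thus at most $1+1/n$ times the second. It follows that $\mathbb E_i\Psi_i\le(1+1/n)\Psi_{i-1}$, and so $\mathbb E\Psi_i\le e\Psi_0$. Finally, $\mathbb E_ib_i=\Psi(\Phi,r)\le\Psi_{i-1}$. ∎

### C.2 Proof of Lemma 3

The density of $t$ is $c_d(1-t^2)^{(d-3)/2}$, where $c_d$ is of order $\sqrt d$. Since $\mathbb Et^2=1/d$ and $\mathbb Et^4\le3/d^2$, the Paley–Zygmund inequality gives $\mathbb P(t\ge1/(2\sqrt d))\ge3/32$. Thus $1/(2\sqrt d)\le\tau<1$.

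**(a)** The Gegenbauer polynomials satisfy

$$\frac{\mathrm d}{\mathrm dt}\Big[(1-t^2)^{(d-1)/2}P_{\ell-1,d+2}(t)\Big]=-(d-1)(1-t^2)^{(d-3)/2}P_{\ell,d}(t).$$

Integrating over $[\tau,1]$ gives $\mu_\ell=\mu_1P_{\ell-1,d+2}(\tau)$. In particular, $\mu_2=\tau\mu_1$.

Laplace's formula states that $P_{m,d+2}(\tau)=\mathbb E(\tau+\mathrm i\sqrt{1-\tau^2}\,\zeta)^m$, where $\zeta$ is a coordinate of a uniform point of $\mathbb S^d$. For $m\ge2$, it gives

$$|P_{m,d+2}(\tau)|\le\tau^2+\frac{1-\tau^2}{d+1}.$$

Since $\mu_1\ge\tau$, we obtain $\gamma\ge\frac34\tau(1-\tau)$ and $\mu_2\ge\tau^2\ge1/(4d)$. Hence $\chi\le5$. Jensen's inequality gives $\mu_1^2\le1/d+\mu_2\le4\tau^2+\tau\mu_1$, so $\mu_1\le3\tau$ and $\mu_2\le3\tau^2$.

**(b)** The probability is at most $\upsilon\tau c_de^{-(d-3)\tau^2/8}\lesssim\upsilon$.

**(c)** The cap bound $p\le e^{-d\tau^2/2}$ gives $\tau\le1/2$. Integrating the density over $[\tau,3\tau/2]$ gives $p\gtrsim e^{-3d\tau^2}$. Since $d\tau^2\ge1/4$, this implies $\log(1/p)\lesssim d\tau^2$. Now apply (a). ∎
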